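\documentclass{article}
\usepackage{amssymb}
\usepackage{tikz}

\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A One-Gadget Proof that\\ PushPush is NP-hard in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the puzzle PushPush, a robot seeks a path to a goal among unit blocks,
all of them movable. It pushes one block at a time, and that block slides
until it hits another. O'Rourke and the Smith Problem Solving Group showed
that the puzzle is NP-hard in 3D. We give a simpler, self-contained proof
of their theorem. The reduction is from SAT and is given in explicit
coordinates. It uses one kind of gadget, which holds one block, which moves
at most once.
\end{abstract}

\section{Introduction}

Pushing-block puzzles are a discrete model of motion planning among movable
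obstacles, a subject whose complexity was first studied by
Wilfong~\cite{Wil91}. PushPush is the frictionless member of the family:
the robot chooses which block to push, but not where the block stops.
O'Rourke and the Smith Problem Solving Group~\cite{OS99} proved it NP-hard
in 3D. Their robot sets each variable in a component made from a Fork and
two One-Way gadgets, and then sends blocks along wires to open the clauses.
One must check each of these mechanisms, and also that the robot cannot
return along a wire and reset a variable.

One line of later work strengthened the theorem. PushPush is NP-hard in
2D~\cite{DDO00,DDHO03}, and indeed PSPACE-complete~\cite{DHH04}, by more
elaborate constructions. Another line isolated abstract mechanisms that
cause hardness. One of the four gadgets of~\cite{DDHO03} already
suffices~\cite{BDD20}; see~\cite[Sec.~1.1]{CDD26}. Closest to our argument
is the principle that a passage whose use closes another passage is enough
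for NP-hardness. It appears essentially in Viglietta's work on pressure
plates~\cite{Vig14}, and as ``forced distant closing'' in the theory of
Demaine, Hendrickson, and Lynch~\cite{DHL20}.

Our aim is a short and complete proof of the theorem of~\cite{OS99}.
We let the robot cross the clauses first. To cross a clause it must select
one of its literals and push a block down into a lane belonging to that
literal, plugging the lane for good. It then crosses the variables, each of
which is just two parallel lanes, one per literal. It can get through
exactly when it has never selected both a variable and its negation. Nothing
has to lock in a truth value, and nothing has to stop the robot from
going back.

Several ingredients are borrowed. Selecting one literal per clause and
forbidding contradictions is classical; compare paths avoiding forbidden
pairs~\cite{GMO76}. Drawing a puzzle as a graph of corridors, and plugging a
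corridor at a corner, both come from~\cite{OS99}. Our gadget is essentially
the One-Way gadget of that paper, with its storage corridor extended to a
corner of a second route. What we add is the observation that this one block
can do all the work, together with a layout that makes this easy to verify.
The proof relies on no earlier result except the NP-hardness of SAT.

\section{Problem Classification}

In the classification of~\cite{OS99}, the version we treat is the following.
\begin{enumerate}
\item The robot pushes and cannot pull.
\item Each block fills one lattice cell.
\item No block is fixed to the board.
\item Only one block is pushed at a time. The robot must be on one side of
it, and the cell on the opposite side must be empty.
\item The question is whether the robot can get from a cell $s$ to a cell
$t$, by pushing and by stepping to empty cells that share a face with its own.
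\item A pushed block slides until the next cell is occupied.
\item The lattice is $\mathbb{Z}^3$.
\end{enumerate}
It will not matter whether entering the vacated cell counts as part of a
push or as a separate step. We call the $z$-direction vertical, but there is
no gravity.

\section{Elementary Gadgets}

\subsection{Corridors}

We describe a puzzle by a finite graph $G$ whose vertices are lattice points
and whose edges are unit segments. Only the edges we list are present.
Magnify $G$ by a factor of~$3$, so that each vertex becomes a cell and each
edge has two further cells in its interior. These are the {\em corridor\/}
cells; we use the same name for a vertex and its cell. Take a box extending
two cells beyond the corridors on every side, and fill the rest of it with
blocks, called {\em walls}.

\begin{lemma}
No wall ever moves, and the robot can travel only along $G$.
\label{lem:walls}
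\end{lemma}
\begin{pf}
If a coordinate of a corridor cell is not a multiple of~$3$, the cell is
interior to an edge parallel to that axis. Hence two corridor cells share a
face only if they are consecutive along an edge. Hence also, on any
axis-parallel line, each maximal run of corridor cells begins and ends at a
multiple of~$3$, so walls come in runs of at least two. Every wall thus has
a neighboring wall along each axis, and no wall can be the first to move.
\end{pf}

In particular, a block can be pushed only along an axis on which a corridor
runs straight through its cell.

\subsection{Chute Gadget}

A {\em chute\/} (Fig.~\ref{fig:chute}) is a vertical path in $G$ with at
least two edges. Call its top vertex $a$, the next vertex $b$, and its bottom
vertex $f$, the {\em foot}. The other edges that meet the path are all
horizontal: one at $a$, one at $b$, and two perpendicular ones at $f$. A block
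starts at $b$. In our puzzles the chutes are disjoint, the robot starts
outside them, and their blocks are the only ones besides the walls.

\begin{figure}[htbp]
\begin{center}
\begin{tikzpicture}[scale=0.7]
\foreach \dx/\hh in {0/2,5/0,10/3}{
  \begin{scope}[shift={(\dx,0)}]
    \draw[thick] (0,3)--(1,3)--(1,0)--(2,0);
    \draw[thick] (0,2)--(1,2);
    \draw[thick] (1,0)--(0.35,-0.5);
    \fill (1,\hh) circle (0.18);
    \node at (1.5,3) {$a$};
    \node at (1.5,2) {$b$};
    \node at (1.45,0.45) {$f$};
  \end{scope}}
\end{tikzpicture}
\end{center}
\caption{The three states of a chute: initial, pushed from above, and pushed
from below. The three edges at $f$ are mutually perpendicular.}
\label{fig:chute}
\end{figure}

\begin{lemma}
{\rm (i)} The block of a chute moves at most once: to $f$ if pushed from
above, or to $a$ if pushed from below.
{\rm (ii)} If the robot reaches $b$ without having visited $f$, then it never
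visits $f$.
\label{lem:chute}
\end{lemma}
\begin{pf}
The only corridor running straight through $b$ is the vertical one, and none
runs straight through $a$ or $f$. So, by induction on the number of pushes,
each push sends a block from $b$ to an end of its own, otherwise empty, chute,
where it stays. This is~(i).

For~(ii), consider the robot's first arrival at $b$. The cells between $b$ and
$f$ are accessible only through $b$ or $f$, so the robot has not been in them.
The block was therefore pushed from above, and occupies $f$ forever.
\end{pf}

This is all we need to know about moving blocks. The next two lemmas concern
only the graph $G$.

\section{Variable Component}

Fix a formula $C_1\wedge\cdots\wedge C_m$, where each clause $C_j$ is a set
of literals over the variables $u_1,\ldots,u_n$. Put $M=m+1$ and $N=nM$.

The part of $G$ in the plane $z=0$, the {\em floor}, is a ladder with two
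zigzag rails (Fig.~\ref{fig:all}, bottom). One rail runs from $(0,1,0)$ to
$(N,1,0)$ by repeating the unit steps $+y,+x,-y,+x$. It passes through
$(x,1,0)$ for $x=0,\ldots,N$ in order, and turns at every interior vertex.
The other rail is its mirror image under $y\mapsto -y$. For $i=0,\ldots,n$,
rung~$i$ is the straight path from $(iM,-1,0)$ to $(iM,1,0)$.

The component for $u_i$ consists of the two pieces of rail between rungs
$i-1$ and $i$. The piece with $y>0$ is the {\em lane\/} of $u_i$, and the
other is the lane of $\neg u_i$. Let $o=(0,0,0)$ and $t=(N,0,0)$ be the
midpoints of the first and last rungs.

\begin{lemma}
A path in the floor from $o$ to $t$ contains, for each $i$, the whole lane of
$u_i$ or the whole lane of $\neg u_i$.
\label{lem:variable}
\end{lemma}
\begin{pf}
The path must get from rung $i-1$ to rung $i$. The two lanes are the only
connections between these rungs in the floor, and neither branches within
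the floor along the way.
\end{pf}

\section{Clause Component}

Above the center line of the ladder we stack $M$ {\em halls}. For
$k=1,\ldots,M$, hall $H_k$ is the straight path from $(0,0,k)$ to $(N,0,k)$.

The component for $C_j$ joins $H_{j+1}$ to $H_j$ by one chute per literal.
For a literal of $C_j$ on the variable $u_i$, let $x=iM-j$, and let $y=1$ if
the literal is $u_i$ and $y=-1$ if it is $\neg u_i$. Its chute has
\[
a=(x,y,j+1),\qquad b=(x,y,j),\qquad f=(x,y,0).
\]
Join $a$ to $(x,0,j+1)\in H_{j+1}$ and $b$ to $(x,0,j)\in H_j$, each by one
edge.

Since $(i-1)M<x<iM$, the foot is an interior vertex of the literal's lane, so
it has the two perpendicular horizontal edges that a chute requires. The pair
$(x,y)$ determines the clause and the literal, so the chutes are disjoint.
They miss the halls, which lie in the plane $y=0$.

\begin{lemma}
A walk from $H_M$ to $H_1$ that avoids the floor visits, for each $j$, the
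vertex $b$ of some chute of $C_j$.
\label{lem:clause}
\end{lemma}
\begin{pf}
Off the floor, the only connections between $H_{j+1},\ldots,H_M$ and
$H_1,\ldots,H_j$ are the chutes of $C_j$, and each of these is attached to
$H_j$ at its vertex~$b$.
\end{pf}

\section{Complete SAT Reduction}

To finish $G$, add one edge from $(0,0,1)\in H_1$ down to $o$. The robot
starts at $s=(0,0,M)\in H_M$, and its goal is $t$. Fig.~\ref{fig:all} shows
the result for
\begin{equation}
(u_1\vee u_2)\wedge(\neg u_1\vee u_2)\wedge(\neg u_1\vee\neg u_2).
\label{eq:example}
\end{equation}

\begin{figure}[htbp]
\begin{center}
\begin{tikzpicture}[x=1cm,y=0.7cm]
% side view
\foreach \kk in {1,2,3,4}{
  \draw[thick] (0,\kk)--(8,\kk);
  \node[right] at (8,\kk) {$H_{\kk}$};}
\draw[gray] (0,0)--(8,0);
\node[right] at (8,0) {floor};
\draw[thick] (0,1)--(0,0);
\node[left] at (0,4) {$s$};
\node[left] at (0,0) {$o$};
\foreach \xx/\lo/\hi in {3/1/2,7/1/2,2/2/3,6/2/3,1/3/4,5/3/4}{
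  \draw (\xx,\hi)--(\xx,0);
  \filldraw[fill=white] (\xx,\hi) circle (2pt);
  \fill (\xx,\lo) circle (3.5pt);}
% floor plan
\begin{scope}[shift={(0,-3.8)}]
\foreach \sg in {1,-1}{
  \begin{scope}[yscale=\sg]
  \draw[thick] (0,1)--(0,2)--(1,2)--(1,1)--(2,1)--(2,2)--(3,2)--(3,1)--(4,1)
    --(4,2)--(5,2)--(5,1)--(6,1)--(6,2)--(7,2)--(7,1)--(8,1);
  \end{scope}}
\foreach \xx in {0,4,8}{\draw[thick] (\xx,-1)--(\xx,1);}
\node[left] at (0,0) {$o$};
\node[right] at (8,0) {$t$};
\foreach \xx/\yy/\jj in {3/1/1,7/1/1,2/-1/2,6/1/2,1/-1/3,5/-1/3}{
  \node[draw,fill=white,inner sep=1.5pt] at (\xx,\yy) {\scriptsize \jj};}
\node at (2,2.5) {lane of $u_1$};
\node at (6,2.5) {lane of $u_2$};
\node at (2,-2.5) {lane of $\neg u_1$};
\node at (6,-2.5) {lane of $\neg u_2$};
\end{scope}
\end{tikzpicture}
\end{center}
\caption{The construction for Eq.~(\ref{eq:example}). Top: side view. A chute
is attached to the halls only at $a$ (open circle) and $b$ (solid circle), and
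passes in front of or behind the lower halls. Bottom: the floor from above,
with each foot labeled by the index of its clause.}
\label{fig:all}
\end{figure}

\begin{theorem}[\cite{OS99}]
Deciding whether the robot can reach its goal in a 3D PushPush puzzle is
NP-hard.
\end{theorem}
\begin{pf}
The puzzle fills a box of $O(nm^2)$ cells and can be written down in
polynomial time. We show that it is solvable if and only if the formula is
satisfiable.

Suppose a satisfying assignment is given. For $j=m,\ldots,1$, the robot walks
along $H_{j+1}$ to the chute of a true literal of $C_j$, enters at $a$, pushes
the block down, and leaves from $b$ into $H_j$. From $H_1$ it descends to $o$.
By Lemma~\ref{lem:chute}(i), every block on the floor is interior to the lane
of a true literal. The rungs and the lanes of the false literals are therefore
clear, and they lead to $t$.

Conversely, fix any solution of the puzzle. The floor can be entered only at
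$o$ or at a foot. The robot's first visit to a foot cannot be from above: it
would have passed that chute's vertex $b$ earlier, contradicting
Lemma~\ref{lem:chute}(ii). So every floor cell that it visits, other than $o$,
is first entered from another floor cell. It follows that the robot first
touches the floor at $o$, and that the visited floor cells contain a path from
$o$ to $t$.

By Lemma~\ref{lem:variable}, we may choose for each variable one of its two
literals whose whole lane is visited. Make the chosen literals false. This
defines an assignment under which {\em the foot of every chute of a false
literal is visited}.

Now consider a clause $C_j$. Since the robot first touches the floor at $o$,
it gets from $H_M$ to $H_1$ while avoiding the floor. By
Lemma~\ref{lem:clause}, it reaches the vertex $b$ of some chute of $C_j$
before visiting any foot. By Lemma~\ref{lem:chute}(ii), the foot of that chute
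is never visited. Its literal is therefore true, and $C_j$ is satisfied.
\end{pf}

The robot is free to climb a chute from the floor, push an unused block
upward, and reenter the halls. The argument above covers such solutions too,
which is why no gadget is needed to prevent them.

\section{PushPush in 2D}

The construction uses the third dimension twice: chutes pass the lower halls
without meeting them, and three perpendicular corridors meet at each foot. It
therefore gives no new proof of the stronger 2D results.
Table~\ref{tab:compare} compares it with the earlier direct NP-hardness
proofs. We do not know whether a single one-block gadget can give an equally
short proof in the plane.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|l|p{5.6cm}|}
\hline
{\em Proof} & {\em Dim} & {\em From} & {\em Gadgets with moving blocks}\\
\hline\hline
\cite{OS99} & 3D & SAT & One-Way, Fork, clause with key blocks\\ \hline
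\cite{DDO00} & 2D & SAT & One-Way, Fork, H, No-Reverse, Lock, crossovers\\ \hline
\cite{DDHO03} & 2D & 3-coloring & One-Way, Fork, XOR crossing, NAND\\
\hline\hline
This paper & 3D & SAT & Chute\\ \hline
\end{tabular}
\end{center}
\caption{Direct NP-hardness proofs for PushPush.}
\label{tab:compare}
\end{table}

\end{document}
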